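# Learning a Mixture of k Permutations from Choices: The Optimal Exponent of k Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many choices must be observed to learn a *Random Utility Model* (RUM) supported on $k$ permutations of $n$ items. The learner adaptively offers subsets of the items and sees one random user's choice from each. It must then predict the choice distribution of every subset to within total variation distance $\epsilon$. Chierichetti, Kumar, and Tomkins showed that $O(nk)$ queries suffice if each query returns exact choice probabilities.

Our main result is that observed choices cost almost a factor of $k$ more. For every fixed $\eta\in(0,1)$, if $k$ is large, $n\ge k^\eta$, and $\epsilon$ is at most a constant depending on $\eta$, then every algorithm needs $\Omega_\eta(nk^{2-\eta}/\epsilon^2)$ observations. We also give an exponential-time algorithm that uses $O(n^{10}(n+\log(1/\epsilon))\,k^2/\epsilon^2)$ observations. Thus, among bounds that are polynomial in $n$, the optimal exponent of $k$ is exactly two. A quadratic upper bound was stated in the earlier work, but we show that an intermediate claim in its proof is false, and our algorithm takes a different route.

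## 1 Introduction

A common way to describe a population of decision makers is to divide it into types, each with its own ranking of the available items. A seller who wants to learn about such a population rarely sees a ranking, or even a customer's type. The seller can only decide what to offer and record what is chosen. In this paper we ask how the number of these experiments must grow with the number of types.

**Random utility models.** A RUM is a distribution over permutations of $[n]$. When offered a nonempty set of items, called a *slate*, a user draws a permutation from the distribution and takes the highest-ranked item of the slate. The RUM is *$k$-sparse* if its support has at most $k$ permutations.

Chierichetti, Kumar, and Tomkins [8] introduced two oracles for this model. MAX-DIST returns the exact distribution of the winner of a slate, and MAX-SAMPLE returns one draw from that distribution. Their main algorithm recovers all winner distributions of a $k$-sparse RUM from $O(nk)$ MAX-DIST queries. They also state that $O(\epsilon^{-2}n^5k^2\log(kn))$ MAX-SAMPLE queries give error $O(\epsilon)$ on every slate [8, Theorem 4.1].

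There are two reasons to hope for a better dependence on $k$. First, the description of a $k$-sparse RUM has length about linear in $k$. Second, every RUM is $\epsilon$-close on all slates to one with $O(n^2/\epsilon^2)$ permutations [8, Theorem 6.1], so one might expect $k$ to stop mattering beyond that point. We show that the exponent two cannot be lowered.

### 1.1 Our contributions

**A quadratic lower bound.** Fix $\eta\in(0,1)$. In Section 3 we show that, for large $k$, $n\ge k^\eta$, and $\epsilon\le\epsilon_0(\eta)$, learning $k$-sparse RUMs takes
$$\Omega_\eta\left(nk^{2-\eta}/\epsilon^2\right)$$
MAX-SAMPLE queries. The algorithm may be randomized and adaptive, may use slates of any size, and may run for any amount of time. In particular, no bound of the form $F(\epsilon)\cdot n^{O(1)}\cdot k^{c}$ holds with $c<2$, for any function $F$.

In the hard instances, almost all the permutations obey a hidden parity constraint. The main difficulty is that a learner can tell a population of $k$ random permutations from an infinite population after about $k/\epsilon^2$ queries. We must show that what it learns from then on, until almost $k^2/\epsilon^2$ queries, says nothing useful about the parity. We do this by changing one permutation at a time. We control the Fourier coefficients of its likelihood function using a measure that depends only on the slates queried.

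**An algorithm with the same exponents.** In Section 4 we learn every $k$-sparse RUM with $O(n^{10}(n+\log(1/\epsilon))\,k^2/\epsilon^2)$ MAX-SAMPLE queries and exponential time. The algorithm repeatedly certifies accurate estimates for half of the slates that remain.

We cannot simply quote the upper bound of [8], for two reasons. The count given there pays for one call to an approximate MAX-DIST oracle, while the algorithm makes $O(nk)$ calls. The analysis also relies on a stability claim [8, Corollary 4.1], to which we give a counterexample in Section 4.1. Neither issue affects the exact MAX-DIST algorithm. We recover the stated powers of $k$ and $1/\epsilon$, with a larger power of $n$.

### 1.2 Related work

Farias et al. [11] proposed fitting sparse RUMs to choice data. After [8], the closest work to ours is by Susan et al. [17], who study active learning of the prefix probabilities of a RUM. They point out that errors can grow exponentially in the natural recursion, and they obtain polynomial guarantees when the frequent rankings are uniformly random. With exact answers, related sparse recovery problems have been studied for coverage functions [4] and for polynomials [10].

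For general RUMs and constant error, $\tilde\Theta(n^2)$ bits are necessary and sufficient to store all winner distributions [9]. Slates of size $\Theta(\sqrt n)$ are necessary and sufficient to predict them [7]. A non-adaptive lower bound for slates of a fixed size appears in [6]. A multinomial logit can be learned on all slates with $\Theta(\epsilon^{-2}n\log n)$ adaptive queries [5]. We know of no earlier lower bound for $k$-sparse RUMs that is superlinear in $k$.

Hiding a parity is the standard source of statistical query lower bounds [15]. Feldman [12] used the correlation between short parities and conjunctions for this purpose, as we do. Those arguments concern queries to the underlying distribution, while our oracle reuses a fixed sample of size about $k$. A quadratic threshold for reusing a sample is familiar from adaptive data analysis [1, 3], where the goal is to keep answers close to their population values. The stability used there does not by itself hide a parity, since differentially private algorithms can learn parities [14].

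Our algorithm borrows the sandwiching polynomials of Bazzi [2] and Razborov [16]. Repeatedly settling half of the remaining questions is a familiar strategy in active learning; see, e.g., [13]. The example in Section 4.1 uses the large Möbius function of the subspace lattice; see Ziegler [18].

## 2 Preliminaries

### 2.1 Notation

We write $\pi^*(T)$ for the highest-ranked item of slate $T$ under permutation $\pi$. For a RUM $D$, we write $D_T$ for the distribution of $\pi^*(T)$ when $\pi\sim D$. Total variation distance is denoted $|\cdot|_{\rm tv}$, and $\mathbf 1[\cdot]$ is an indicator.

For $U\subseteq[d]$ and $x\in\{\pm1\}^d$, let $\chi_U(x)=\prod_{i\in U}x_i$. The Fourier coefficients of $h:\{\pm1\}^d\to\mathbb R$ are $\hat h(U)=\mathbb E_x[h(x)\chi_U(x)]$, with $x$ uniform. They satisfy
$$\widehat{gh}(U)=\sum_V\hat g(V)\,\hat h(U\triangle V).$$
For the indicator of a subcube, the absolute values of the Fourier coefficients sum to $1$.

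### 2.2 Query model

A MAX-SAMPLE query to $T$ returns a fresh draw from $D_T$. From now on, queries are of this kind unless we say otherwise. An algorithm *$\epsilon$-learns $k$-sparse RUMs* if, for every such $D$, with probability at least $2/3$ it returns distributions $\tilde D_T$ with $|\tilde D_T-D_T|_{\rm tv}\le\epsilon$ for all slates $T$. It is given $n$, $k$, and $\epsilon$, and we count its queries in the worst case. Its *transcript* consists of its random seed, its queries, and the answers.

## 3 A lower bound for bounded support

We first build a RUM on $d+1$ items in which a parity is hard to detect. We then stack independent copies of it.

### 3.1 The construction

The items are $\{0,1,\dots,d\}$. For $x\in\{\pm1\}^d$, the permutation $\sigma_x$ lists, from best to worst:

- the items $i$ with $x_i=-1$, in increasing order;
- the item $0$;
- the items $i$ with $x_i=1$, in increasing order.

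For each item $a$, fix a permutation $\tau_a$ that ranks $a$ first. Let $w\in(0,1/2]$, and let $\mathbf x=(x^1,\dots,x^K)$ be a list of points in $\{\pm1\}^d$. The RUM $D^{\mathbf x}$ gives weight $w/K$ to each $\sigma_{x^j}$ and weight $(1-w)/(d+1)$ to each $\tau_a$. It is $(K+d+1)$-sparse.

Let $\phi_{T,a}(x)=\mathbf 1[\sigma_x^*(T)=a]$. For $a\in T$ we have
$$D^{\mathbf x}_T(a)=b_T(a)+\frac wK\sum_{j=1}^K\phi_{T,a}(x^j),\qquad b_T(a)\ge\frac1{2(d+1)},\tag{3.1}$$
where $b_T(a)$ does not depend on $\mathbf x$.

**Lemma 3.1.** *For each slate $T$ there is a probability distribution $\kappa_T$ on subsets of $[d]$ such that $|\hat\phi_{T,a}(U)|\le(d+1)\kappa_T(U)$ for all $a\in T$ and $U\subseteq[d]$.*

*Proof.* The winner is the smallest $i\in T\setminus\{0\}$ with $x_i=-1$, or $\min T$ if there is no such $i$. So the cube splits into at most $d+1$ subcubes, on each of which the winner is constant. Hence $\sum_{a}\sum_U|\hat\phi_{T,a}(U)|\le d+1$. Take $\kappa_T(U)$ proportional to $\sum_a|\hat\phi_{T,a}(U)|$. ∎

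We compare two ways to draw $\mathbf x$. In the *null* model, the $K$ points are independent and uniform. In the *$S$-planted* model, for nonempty $S\subseteq[d]$, they are independent and uniform on $\{x:\chi_S(x)=-1\}$. A planted point thus has density $1-\chi_S$ with respect to the uniform distribution. In both models, $\mathbf x$ is drawn once and is then used for all queries.

### 3.2 Hiding the parity

Given $\rho>0$ and probability distributions $\kappa_1,\kappa_2,\dots$ on subsets of $[d]$, define positive measures
$$p_0(U)=\tfrac12\mathbf 1[U=\varnothing]+2^{-d-1},\qquad p_t(U)=p_{t-1}(U)+\rho^2\sum_V\kappa_t(V)\,p_{t-1}(U\triangle V).\tag{3.2}$$
These are pointwise nondecreasing in $t$, and $p_t$ has total mass $(1+\rho^2)^t$. The next lemma shows that they control the Fourier coefficients of an adaptively built product.

**Lemma 3.2.** *Consider a random process with at most $1/(16\rho^2)$ steps. At step $t$, depending on the past, it either halts or chooses a distribution $\kappa_t$. In the latter case it draws a function $\xi_t:\{\pm1\}^d\to\mathbb R$ that has conditional mean zero and satisfies $|\hat\xi_t(V)|\le\rho\kappa_t(V)$ for all $V$. Let $h_t=\prod_{u\le t}(1+\xi_u)$, and let $h$ and $p$ be the final values of $h_t$ and $p_t$. Then*
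$$\mathbb E\sum_U\frac{\hat h(U)^4}{p(U)}\le6.$$

*Proof.* Let $\Phi_t=\sum_U\hat h_t(U)^4/p_t(U)$, kept constant after the process halts. Since $h_0=1$, we have $\Phi_0\le2$.

Condition on the past and on $\kappa_t$, and fix $U$. Write $\hat h_t(U)=A+\Delta$, where
$$A=\hat h_{t-1}(U),\qquad\Delta=\sum_V\hat\xi_t(V)\,\hat h_{t-1}(U\triangle V).$$
Then $\mathbb E\Delta=0$. By Cauchy–Schwarz,
$$\Delta^2\le v:=\rho^2\sum_V\kappa_t(V)\,\hat h_{t-1}(U\triangle V)^2.$$
Using $4A\Delta^3\le2A^2\Delta^2+2\Delta^4$, we get
$$\mathbb E(A+\Delta)^4\le A^4+8A^2v+3v^2\le(A^2+4v)^2.$$

Both $A^2+4v$ and $p_t(U)$ consist of one leading term and one term for each $V$ with $\kappa_t(V)>0$. Applying the inequality $(\sum_l\alpha_l)^2/\sum_l\beta_l\le\sum_l\alpha_l^2/\beta_l$ to these terms gives
$$\mathbb E\,\frac{\hat h_t(U)^4}{p_t(U)}\le\frac{\hat h_{t-1}(U)^4}{p_{t-1}(U)}+16\rho^2\sum_V\kappa_t(V)\frac{\hat h_{t-1}(U\triangle V)^4}{p_{t-1}(U\triangle V)}.$$
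Summing over $U$, the conditional expectation of $\Phi_t$ is at most $(1+16\rho^2)\Phi_{t-1}$. The final expectation is therefore at most $2e<6$. ∎

For the rest of this section, set
$$\rho=2(d+1)^2w/K.$$

**Lemma 3.3.** *Suppose $\binom dr\ge(60K)^4$. Let $\mathcal A$ make at most $1/(16\rho^2)$ queries to $D^{\mathbf x}$. Let $P_0$ and $P_S$ be the distributions of its transcript in the null and $S$-planted models. Then, for a uniformly random $r$-element set $S\subseteq[d]$,*
$$\mathbb E_S\,|P_0-P_S|_{\rm tv}\le1/10.$$

*Proof.* By conditioning on the seed, we may assume that $\mathcal A$ is deterministic. If its queries are $T_1,T_2,\dots$, define $p_t$ by (3.2) with $\kappa_t=\kappa_{T_t}$. Note that $p_t$ depends only on $T_1,\dots,T_t$.

Let $\zeta=(20K)^{-4}$. For each $S$, let $\mathcal A_S$ run like $\mathcal A$, except that it halts instead of asking a query that would make $p_t(S)>\zeta$. In that case we say the run is *cut*. Since $2^d\ge(60K)^4$, we have $p_0(S)\le\zeta$. Thus every run of $\mathcal A_S$ ends with $p(S)\le\zeta$.

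*Cuts are rare in the null model.* In a complete run of $\mathcal A$, the final measure has mass at most $e^{1/16}<2$. That run would therefore be cut for at most $2/\zeta$ sets $S$. The null model does not depend on $S$, so
$$\mathbb E_S\Pr_{\rm null}[\mathcal A_S\text{ is cut}]\le\frac{2(20K)^4}{(60K)^4}<\frac1{20}.\tag{3.3}$$

*Changing one point has little effect on $\mathcal A_S$.* Fix $S$ and $j$, and fix arbitrary values for all the points other than $x^j$. Let $R_T$ be the average of $D_T^{\mathbf x}$ over a uniform $x^j$. By (3.1), when $x^j=x$,
$$D_T^{\mathbf x}(a)=R_T(a)\bigl(1+\xi_{T,a}(x)\bigr),\qquad\xi_{T,a}=\frac{w}{K\,R_T(a)}\bigl(\phi_{T,a}-\mathbb E\phi_{T,a}\bigr).$$
Since $\sum_a\phi_{T,a}=1$, we have $\sum_aR_T(a)\xi_{T,a}=0$. Since $R_T(a)\ge1/(2(d+1))$, Lemma 3.1 gives $|\hat\xi_{T,a}(V)|\le\rho\kappa_T(V)$.

Run $\mathcal A_S$ against the reference oracle that answers $T$ with a draw from $R_T$. Let $R(\omega)$ be the probability of a transcript $\omega=(T_1,a_1,T_2,a_2,\dots)$, and let $h_\omega=\prod_t(1+\xi_{T_t,a_t})$. This process satisfies the hypotheses of Lemma 3.2. It ends with $p(S)\le\zeta$, so
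$$\mathbb E_{\omega\sim R}\,\hat h_\omega(S)^4\le6\zeta.$$

Against the true oracle with $x^j=x$, the transcript $\omega$ has probability $R(\omega)h_\omega(x)$. Changing the density of $x^j$ from $1$ to $1-\chi_S$ changes this probability by $-R(\omega)\hat h_\omega(S)$. The distance between the two transcript distributions is therefore
$$\tfrac12\,\mathbb E_{\omega\sim R}|\hat h_\omega(S)|\le\tfrac12(6\zeta)^{1/4}\le\frac1{20K}.$$

*Combining the two bounds.* The last inequality holds for all values of the other points. We may thus switch the points from null to planted one at a time. It follows that the transcript distributions of $\mathcal A_S$ in the two models are within $1/20$.

For any set $E$ of transcripts of $\mathcal A$,
$$P_0(E)-P_S(E)\le\bigl(P_0(E,\text{ not cut})-P_S(E,\text{ not cut})\bigr)+P_0(\text{cut}).$$
The event in parentheses is determined by the transcript of $\mathcal A_S$, so that difference is at most $1/20$. Maximize over $E$, average over $S$, and apply (3.3). ∎

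### 3.3 From detecting to learning

**Theorem 3.1.** *Let $d,r,K$ be positive integers with $\binom dr\ge(60K)^4$ and $K\ge2^{r+7}$. Let $n\ge d+1$ and $0<\epsilon\le2^{-r-3}$. Every algorithm that $\epsilon$-learns $(K+d+1)$-sparse RUMs on $n$ items makes at least*
$$\frac{nK^2}{2^{16}\,4^r\,(d+1)^5\,\epsilon^2}$$
*queries.*

*Proof.* Set $w=2^{r+2}\epsilon\le1/2$. Form $L=\lfloor n/(d+1)\rfloor$ blocks of $d+1$ items, and give each block $\beta$ its own list $\mathbf x_\beta$. Define a RUM as follows.

- For each $j\in[K]$, give weight $w/K$ to the concatenation of $\sigma_{x^j_1},\dots,\sigma_{x^j_L}$.
- For each $a\in\{0,\dots,d\}$, give weight $(1-w)/(d+1)$ to the concatenation of $L$ copies of $\tau_a$.

Any leftover items go last, in a fixed order. This RUM is $(K+d+1)$-sparse. The answer to a query is distributed as an answer from $D^{\mathbf x_\beta}$, where $\beta$ is the first block that the slate meets. We charge the query to that block. A slate that meets no block has a fixed answer.

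Suppose that a learner makes at most $L/(320\rho^2)$ queries. Draw all the lists independently from the null model. Then some block $\beta$ is charged at most $1/(320\rho^2)$ queries in expectation.

Let $\mathcal A$ simulate the learner, using an oracle for block $\beta$ and drawing the other lists itself from the null model. It gives up rather than exceed $1/(16\rho^2)$ oracle queries. By Markov's inequality, in the null model it gives up with probability at most $1/20$. By Lemma 3.3, there is an $r$-element set $S$ with $|P_0-P_S|_{\rm tv}\le1/10$.

Let $T$ be the slate $S\cup\{0\}$ in block $\beta$. By (3.1),
$$D_T(0)=b_T(0)+wY/K,$$
where $Y$ counts the points of $\mathbf x_\beta$ that equal $1$ on all of $S$. Let $E$ be the event that $\mathcal A$ does not give up and the learner reports $\tilde D_T(0)>b_T(0)+\epsilon$.

In the $S$-planted model, $Y=0$. Then $E$ implies that the learner fails, so $P_S(E)\le1/3$.

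In the null model, $Y$ is binomial with mean $K2^{-r}$. By Chebyshev's inequality, $\Pr[Y\le K2^{-r-1}]\le2^{r+2}/K\le1/32$. Outside this event, $D_T(0)>b_T(0)+2\epsilon$. Hence
$$P_0(E)\ge\tfrac23-\tfrac1{20}-\tfrac1{32}>\tfrac12,$$
which contradicts $|P_0-P_S|_{\rm tv}\le1/10$.

So the learner makes more than $L/(320\rho^2)$ queries. Substituting $L\ge n/(2(d+1))$ and $\rho^2=64\cdot4^r(d+1)^4\epsilon^2/K^2$ gives the bound. ∎

**Corollary 3.1.** *The following numbers of queries are necessary to $\epsilon$-learn $k$-sparse RUMs on $n$ items.*

*(i) For fixed $\eta\in(0,1)$, all sufficiently large $k$, all $n\ge k^\eta$, and all $\epsilon\le\epsilon_0(\eta):=2^{-\lceil25/\eta\rceil-3}$: $\;\Omega_\eta(nk^{2-\eta}/\epsilon^2)$.*

*(ii) For all sufficiently large $k$, with $r=\lceil\sqrt{\log_2k}\,\rceil$, all $n\ge2^{5r}$, and all $\epsilon\le2^{-r-3}$: $\;\Omega(2^{-27r}nk^2/\epsilon^2)$, which is $nk^{2-o(1)}/\epsilon^2$.*

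*Proof.* For (i), take $r=\lceil25/\eta\rceil$ and $d+1=\lfloor k^{\eta/5}\rfloor$. For (ii), take $d+1=2^{5r}$. In both cases let $K=k-d-1$. For large $k$ we have $K\ge k/2\ge2^{r+7}$ and
$$\binom dr\ge(d/r)^r\ge k^{4.5}\ge(60K)^4.$$
Now apply Theorem 3.1. ∎

When $\epsilon=\epsilon_0(\eta)$ we have $w=1/2$, so every permutation in the support of a hard instance has probability at least $1/(2k)$. The hardness therefore does not depend on the presence of rare types.

## 4 An algorithm for bounded support

We now show that the exponent in Section 3 is the right one. We learn the winning probabilities of one item $s$ at a time.

Encode a permutation by $y\in\{0,1\}^n$, where $y_i=1$ if $i=s$ or $s$ is ranked above $i$. A $k$-sparse RUM induces a distribution $\mu$ on at most $k$ such points, and we may assume $k\le2^n$. For $A\subseteq[n]$, write
$$y_A=\prod_{i\in A}y_i,\qquad f_\mu(A)=\mathbb E_{y\sim\mu}\,y_A=D_{A\cup\{s\}}(s).$$
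One query yields a fresh bit with mean $f_\mu(A)$. We call this a *probe* of $A$.

We begin with a standard least-squares bound, which gives accuracy on average.

**Lemma 4.1.** *Let $\Lambda$ be a distribution on subsets of $[n]$, and let $\gamma\in(0,1)$. With $O(\gamma^{-2}k(n+\log(1/\gamma)))$ probes we can find a distribution $\mu'$ on at most $k$ points such that, with probability at least $1-1/(12n^2)$,*
$$\mathbb E_{A\sim\Lambda}\bigl(f_{\mu'}(A)-f_\mu(A)\bigr)^2\le\gamma^2.$$

*Proof.* Let $Q=\lceil2k/\gamma\rceil$. Let $\mathcal H$ be the set of distributions on at most $k$ points whose masses are multiples of $1/Q$. Then $|\mathcal H|\le(2^n(Q+1))^k$. For $\nu\in\mathcal H$, let $e_\nu=\mathbb E_\Lambda(f_\nu-f_\mu)^2$. Rounding the masses of $\mu$ gives some $\nu_0\in\mathcal H$ with $e_{\nu_0}\le\gamma^2/4$.

Draw $m$ independent sets from $\Lambda$, probe each once, and let $\mu'\in\mathcal H$ minimize the empirical squared error. For one set $A$ with answer $Y$, put
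$$X_\nu=(f_\nu(A)-Y)^2-(f_\mu(A)-Y)^2.$$
Then $|X_\nu|\le1$, $\mathbb EX_\nu=e_\nu$, and $\mathbb EX_\nu^2\le4e_\nu$. By Bernstein's inequality, the empirical mean of $X_\nu$ is within $(e_\nu+\gamma^2)/8$ of $e_\nu$, except with probability $2e^{-\Omega(m\gamma^2)}$.

For $m$ as in the statement, a union bound makes this hold for all $\nu\in\mathcal H$ with the required probability. In that case
$$\tfrac78e_{\mu'}-\tfrac18\gamma^2\le\tfrac98e_{\nu_0}+\tfrac18\gamma^2,$$
so $e_{\mu'}\le\gamma^2$. ∎

This lemma does not tell us which sets are predicted well. The next one identifies many sets whose values can be certified.

**Lemma 4.2.** *Let $\mathcal U$ be a nonempty family of subsets of $[n]$, and let $\alpha\in(0,1)$. With $O(n^6k^2\alpha^{-2}(n+\log(1/\alpha)))$ probes we can, with probability at least $1-1/(6n^2)$, select at least half of the sets $A\in\mathcal U$ and estimate $f_\mu(A)$ to within $\alpha$ for every selected set.*

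*Proof.* Write $A_{<i}=A\cap[i-1]$. Let $\lambda$ be the distribution of $A_{<i}$ for independent uniform $A\in\mathcal U$ and $i\in[n]$. Note that $\lambda(\varnothing)\ge1/n$. Below, $B$ and $C$ are independent draws from $\lambda$.

*Step 1: fit a model.* Let $\Lambda$ be the equal mixture of the distributions of $B$ and of $B\cup C$. Apply Lemma 4.1 with $\gamma=\alpha/(24n^3\sqrt k)$, and assume that it succeeds.

The functions $B\mapsto y_B$, for $y$ in the support of $\mu'$, span a subspace of $L_2(\lambda)$ of dimension at most $k$. Take an orthonormal basis $\{\psi_j\}$ of this subspace, and define
$$G(B,C)=\sum_j\psi_j(B)\psi_j(C),\qquad g_B(y)=\mathbb E_C\,[G(B,C)\,y_C].$$
Then $\mathbb E\,G(B,C)^2\le k$. For every $y\in\{0,1\}^n$, the function $B\mapsto g_B(y)$ is the orthogonal projection of $B\mapsto y_B$ onto the subspace. Therefore
$$\mathrm{res}(y):=\mathbb E_B\bigl(y_B-g_B(y)\bigr)^2=\mathbb E_B\,y_B-\mathbb E_{B,C}\,[G(B,C)\,y_{B\cup C}].$$
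This residual vanishes on the support of $\mu'$. With $\Delta=f_\mu-f_{\mu'}$, Cauchy–Schwarz gives
$$\mathbb E_\mu\,\mathrm{res}=\mathbb E\,\Delta(B)-\mathbb E\,[G(B,C)\Delta(B\cup C)]\le\sqrt2\,\gamma(1+\sqrt k)\le\frac{\alpha}{8n^3}.\tag{4.1}$$

*Step 2: bracket each value.* For $A\in\mathcal U$, define
$$z_A=\sum_{i\in A}(1-y_i),\qquad q_A=1-\sum_{i\in A}(1-y_i)\,g_{A_{<i}}(y).$$
If $y_A=1$, then $z_A=0$ and $q_A=1$. If $y_A=0$, then $z_A\ge1$. Thus $(1-z_A)q_A^2\le y_A\le q_A^2$ on the whole cube, and
$$\ell_A:=\mathbb E_\mu[(1-z_A)q_A^2]\ \le\ f_\mu(A)\ \le\ u_A:=\mathbb E_\mu[q_A^2].$$

We have $z_Ay_A=0$ and $y_A=1-\sum_{i\in A}(1-y_i)y_{A_{<i}}$. Hence
$$u_A-\ell_A=\mathbb E_\mu[z_A(q_A-y_A)^2]\le n^2\sum_{i=1}^n\mathbb E_\mu\bigl(y_{A_{<i}}-g_{A_{<i}}(y)\bigr)^2.$$
The average of the right side over $\mathcal U$ is $n^3\,\mathbb E_\mu\mathrm{res}$, which is at most $\alpha/8$ by (4.1). So at least three quarters of the sets in $\mathcal U$ have $u_A-\ell_A\le\alpha/2$.

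*Step 3: estimate all the brackets from the same probes.* Let $v_A=\sum_{i=1}^n\mathbb E_B\,G(A_{<i},B)^2$. The algorithm can compute this quantity, and its average over $\mathcal U$ is at most $nk$. Call $A$ *tame* if $v_A\le4nk$. At least three quarters of the sets in $\mathcal U$ are tame.

Let $I$ equal $0$ with probability $1/2$, and each $i\in[n]$ with probability $1/(2n)$. Set $y_0=1$. For $i\in[n]$, define
$$c_A(B,0)=2\Bigl(\frac{\mathbf 1[B=\varnothing]}{\lambda(\varnothing)}-\sum_{j\in A}G(A_{<j},B)\Bigr),\qquad c_A(B,i)=2n\,\mathbf 1[i\in A]\,G(A_{<i},B),$$
$$c'_A(0)=2(1-|A|),\qquad c'_A(i)=2n\,\mathbf 1[i\in A].$$
Then
$$q_A=\mathbb E_{B,I}[c_A(B,I)\,y_By_I],\qquad 1-z_A=\mathbb E_I[c'_A(I)\,y_I].$$
We have $\mathbb E\,(c'_A)^2\le4n^2$. For tame $A$ we also have $\mathbb E\,c_A^2\le4n+6nv_A\le28n^2k$.

A *trial* draws $B$, $C$, and three copies $I,I',I''$ of $I$, all independently. It probes $B\cup C\cup\{I,I'\}$ and $B\cup C\cup\{I,I',I''\}$, with $0$ omitted, and receives bits $Y$ and $Y'$. The trial does not depend on $A$. Yet for every $A\in\mathcal U$, the variables
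$$c_A(B,I)\,c_A(C,I')\,Y\qquad\text{and}\qquad c_A(B,I)\,c_A(C,I')\,c'_A(I'')\,Y'$$
have means $u_A$ and $\ell_A$. By independence, their second moments are $O(n^6k^2)$ when $A$ is tame.

Take the median of $O(n)$ averages, each over $O(n^6k^2/\alpha^2)$ fresh trials. Apply Chebyshev's inequality to each average, a Chernoff bound to the median, and a union bound over at most $2^n$ sets. With probability at least $1-1/(12n^2)$, the resulting estimates $\tilde u_A$ and $\tilde\ell_A$ are within $\alpha/8$ of $u_A$ and $\ell_A$ for all tame $A$.

*Step 4: select.* Select $A$ if it is tame and $\tilde u_A-\tilde\ell_A\le3\alpha/4$, and report $\tilde u_A$. Since $f_\mu(A)\in[\tilde\ell_A-\alpha/8,\ \tilde u_A+\alpha/8]$, the error is at most $\alpha$. Every tame set with $u_A-\ell_A\le\alpha/2$ is selected, and these make up at least half of $\mathcal U$. ∎

**Theorem 4.1.** *For all $n$, $k$, and $\epsilon\in(0,1)$, $k$-sparse RUMs can be $\epsilon$-learned, in exponential time, with*
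$$O\bigl(n^{10}(n+\log(1/\epsilon))\,k^2/\epsilon^2\bigr)$$
*queries.*

*Proof.* Let $\alpha=\epsilon/n$. For each item $s$, start with $\mathcal U=2^{[n]}$. Apply Lemma 4.2 repeatedly, removing the selected sets each time. After at most $n+1$ successful applications, nothing remains. There are at most $n(n+1)\le2n^2$ applications in all, so all of them succeed with probability at least $2/3$.

We then know every $D_T(s)$ to within $\alpha$. For each $T$, return any distribution on $T$ whose entries are within $\alpha$ of the estimates. One exists, namely $D_T$, and any such distribution is within total variation distance $n\alpha=\epsilon$ of $D_T$. ∎

**Corollary 4.1.** *Let $c$ be a real number. There are a constant $a$ and a function $F$ such that $F(\epsilon)\,n^ak^c$ queries always suffice to $\epsilon$-learn $k$-sparse RUMs if and only if $c\ge2$.*

*Proof.* Theorem 4.1 covers $c\ge2$. If $c<2$, choose $\eta\in(0,1)$ with $a\eta+c<2$. Take $n=\lceil k^\eta\rceil$ and $\epsilon=\epsilon_0(\eta)$. Corollary 3.1(i) requires $\Omega_\eta(k^2)$ queries, while the supposed upper bound is $o(k^2)$. ∎

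### 4.1 On learning the prefix probabilities

The algorithm of [8] works through the probabilities $P_{S,s}$ that the set of items ranked above $s$ is exactly $S$. Corollary 4.1 of that paper asserts that they can all be estimated to within $O(\epsilon)$ from MAX-DIST answers that have the correct support and total variation error $\epsilon/(nk)$. The following example shows that this is impossible, which is why our algorithm avoids these quantities.

**Observation 4.1.** *Let $t\ge4$ be even, $n=2^t$, and $k=9\cdot2^{t^2/4}$. There are $k$-sparse RUMs $D^+$ and $D^-$ on $n$ items such that:*

- *for every slate $T$, both $D^+_T$ and $D^-_T$ have support $T$, and $|D_T^+-D_T^-|_{\rm tv}\le81\sqrt n/k^2$;*
- *the probabilities that a certain item is ranked last differ by at least $1/6$.*

*Proof.* Identify the items $\{0,\dots,n-1\}$ with $\mathbb F_2^t$, with $0$ as the zero vector. For a subspace $W$, let $\sigma_W$ list the items outside $W$ in increasing order, and then those of $W$ in increasing order. Item $0$ is last exactly when $W=\{0\}$.

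If $W$ has codimension $c$, let $m(W)=(-1)^c2^{\binom c2}$. We use the $q$-binomial identity
$$\sum_c\binom jc_2\,2^{\binom c2}z^c=\prod_{i=0}^{j-1}(1+2^iz).$$
At $z=-1$ it gives
$$H(A):=\sum_{W\supseteq A}m(W)=\mathbf 1[A\text{ spans }\mathbb F_2^t].$$
In particular $\sum_Wm(W)=0$. Taking $z=1$ then shows that the positive and negative parts of $m$ each have mass $Z=\prod_{i=1}^{t-1}(1+2^i)$. This lies between $2^{\binom t2}$ and $e\cdot2^{\binom t2}$.

Let $D^\pm$ give weight $1/(2n)$ to each $\tau_a$, and weight $|m(W)|/(2Z)$ to each $\sigma_W$ with $\pm m(W)>0$. There are at most $\sum_c3.5\cdot2^{c(t-c)}<8\cdot2^{t^2/4}$ subspaces, so both RUMs are $k$-sparse. The probabilities that $0$ is last differ by $2^{\binom t2}/(2Z)\ge1/(2e)>1/6$.

For $a\in T$, let $T_{<a}$ and $T_{\le a}$ be the sets of items of $T$ that are less than $a$ and at most $a$. Then
$$\mathbf 1[\sigma_W^*(T)=a]=\mathbf 1[T_{<a}\subseteq W]-\mathbf 1[T_{\le a}\subseteq W]+\mathbf 1[a=\min T]\,\mathbf 1[T\subseteq W].$$
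Summing against $m(W)$ gives
$$2Z\bigl(D_T^+(a)-D_T^-(a)\bigr)=H(T_{<a})-H(T_{\le a})+\mathbf 1[a=\min T]\,H(T).$$
Since $H$ is monotone and Boolean, the absolute values of the right side sum to at most $2$ over $a\in T$. Hence $|D_T^+-D_T^-|_{\rm tv}\le1/(2Z)\le2^{-\binom t2}=81\sqrt n/k^2$. ∎

Thus the exact answers for $D^+$ are also valid answers for $D^-$ at accuracy $\epsilon/(nk)$, where $\epsilon=81n^{3/2}/k$ tends to zero as $t$ grows. Yet one prefix probability differs by a constant between the two models.

## 5 Conclusions

We showed that, among sample bounds polynomial in $n$, the optimal exponent of $k$ for learning a $k$-sparse RUM on all slates is two. Two questions remain. The first is the dependence on $n$, on which our bounds are far apart. The second is whether a polynomial-time algorithm can attain the quadratic dependence on $k$.
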